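\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Lower Quota versus House Monotonicity with Weighted Seats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An apportionment method is house monotone if no party is harmed by the creation of a new seat. For identical seats, this is compatible with both lower and upper quota. For seats of different weights, Chingoma et al.\ (ECAI 2025) asked whether full house monotonicity is compatible with their `up to any seat' proportionality axioms. We settle the question for their lower-quota axiom WLQ-X-r: for every number $m\geq 4$ of parties, no method satisfies both requirements. The conflict becomes much more severe if upper quota is also imposed, even just on instances with identical seats. It then survives relaxing both quota axioms by a number of seats linear in $m$. Moreover, any method that satisfies WLQ-X-r, and under which a new seat never costs a party its entire representation, must sometimes exceed upper quota by at least $\lfloor (m-1)/6\rfloor$ seats. This last bound is tight up to a constant factor.
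\end{abstract}

\section{Introduction}

Dividing seats among parties in proportion to their votes is the task of \emph{apportionment}. Two of the oldest demands on a method for this task are that every party should stay close to its exact share, or \emph{quota}, and that no party should lose out when the house grows. A failure of the second demand is known as the Alabama paradox \cite{BY82}. When all seats are alike, the quota method of Balinski and Young \cite{BY75} meets both demands.

Ministries and committee chairs, however, are not all alike. Chingoma, Endriss, de Haan, Haret and Maly \cite{CEHHM} model this by attaching an objective weight to each seat. Their strongest lower-quota axiom that can always be met, WLQ-X-r, forbids an overrepresented party from holding a seat that would fit into another party's unused quota. Their weighted D'Hondt method satisfies it. So does their Greedy method, which also satisfies the upper-quota axiom WUQ-X. But neither method satisfies \emph{full house monotonicity} (full-HM), which covers the addition of a seat of arbitrary weight. Chingoma et al.\ leave open whether some other method combines full-HM with proportionality guarantees of this strength.

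We show that for WLQ-X-r there is no such method. The obstruction already appears with four parties, and it applies to all methods, regardless of how they are defined or how hard they are to compute.

\paragraph{Related work.}
The closest results are those of Chingoma et al.\ \cite{CEHHM}. They give counterexamples to full-HM for their three methods. They also show that weighted D'Hondt is monotone as long as the new seat is no heavier than any existing one.

Weighted seats are a special case of fair division with entitlements, where full-HM is called resource monotonicity. Chakraborty, Schmidt-Kraepelin and Suksompong \cite{CSS} prove that the picking sequences given by standard D'Hondt and by the quota method are resource monotone and proportional up to \emph{one} item. Thus it is the step from `up to one' to `up to any' that is at issue here. Further resource-monotone rules are known for matroid-rank valuations \cite{ST}.

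On the negative side, Kawase, Mahara, Suksompong and Sumita \cite{KMSS} recently showed that, for three or more agents, resource monotonicity is incompatible with the combination of Pareto optimality and envy-freeness up to a fixed number of goods. Their result needs agents who disagree about values, whereas in our model every assignment is Pareto optimal. Their proof tracks rounded utilities, which cannot decrease as goods are added, and the `sizes' in Section~\ref{sec:lower} are a device of the same kind.

\paragraph{Contribution.}
Our main result is that WLQ-X-r and full-HM are incompatible for every $m\geq4$ (Theorem~\ref{thm:main}). No further axiom is assumed.

We then consider methods that approximately respect upper quota when all seats are identical. For these methods, the impossibility persists when both quota axioms are relaxed by $\Omega(m)$ seats (Theorem~\ref{thm:robust}). It also persists when WLQ-X-r is kept and full-HM is replaced by the demand that a represented party stays represented (Theorem~\ref{thm:presence}). Under that demand, the unavoidable violation of upper quota is $\Theta(m)$ seats (Corollary~\ref{cor:tight}). Table~\ref{tab:summary} collects the results. We do not settle the case of three parties, nor whether WUQ-X on its own is compatible with full-HM.

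\paragraph{Outline.}
Section~\ref{sec:model} recalls the model, and Section~\ref{sec:lower} proves the main theorem. Section~\ref{sec:upper} adds upper quota, and Section~\ref{sec:hm} weakens house monotonicity. The proofs of our two positive results are in the Appendix.

\section{The Model}\label{sec:model}

We use the model of \cite{CEHHM} and write $[m]=\{1,\dots,m\}$. There are $m$ parties with positive integer vote counts $v_1,\dots,v_m$, which sum to $n$. The seats form a finite multiset $W$ of positive integer \emph{weights}, with total weight $\omega(W)$. We write $W+S$ for the sum of two multisets and $\subseteq$ for multiset inclusion. The \emph{quota} of party $p$ is $q_p(W)=\omega(W)\,v_p/n$.

A \emph{weighted-seat assignment method} (WSAM) takes the votes and the seats, and gives every seat to one party.\footnote{If a method returns several tied assignments, the axioms are required for all of them. Our impossibility results then apply to an arbitrary selection.} The \emph{representation} $r_p(W)$ is the total weight that $p$ receives. We omit $W$ when it is clear from the context. Party $p$ is \emph{overrepresented} if $r_p>q_p$, and its \emph{deficit} is $q_p-r_p$. The deficits sum to zero.

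The following definitions restate those of \cite{CEHHM}. A WSAM satisfies a quota axiom if all of its assignments do.

\begin{definition}[WLQ-X-r]
An assignment satisfies WLQ-X-r if every seat held by an overrepresented party weighs strictly more than the deficit of every party.
\end{definition}

\begin{definition}[WLQ-1]
An assignment satisfies WLQ-1 if, for every party with a positive deficit, some seat it does not hold weighs strictly more than that deficit.
\end{definition}

\begin{definition}[WUQ-X]
An assignment satisfies WUQ-X if $r_p-w<q_p$ whenever an overrepresented party $p$ holds a seat of weight $w$.
\end{definition}

\begin{definition}[full-HM]
A WSAM satisfies full-HM if, with the votes held fixed, $r_p(W+\{w\})\geq r_p(W)$ for all $W$, all weights $w$ and all parties $p$.
\end{definition}

We will often use two consequences of full-HM without comment. When a multiset $S$ of seats is added, no party loses representation. Hence no group of parties gains more than $\omega(S)$ in total.

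\section{Lower Quota}\label{sec:lower}

With only two parties there is no conflict.

\begin{proposition}\label{prop:two}
For two parties, some WSAM satisfies WLQ-X-r, WUQ-X and full-HM.
\end{proposition}

The rest of this section proves that four parties are too many.

\begin{theorem}\label{thm:main}
For every $m\geq4$, no WSAM for $m$ parties satisfies both WLQ-X-r and full-HM.
\end{theorem}

The idea is to commit the same light seats to different purposes in different houses, and then to merge the houses.

\begin{example}
Imagine two parties whose quotas are frozen at $99$ and who may not exceed them, while a third party is always overrepresented. Offering the seats $95,57,20,20$ in this order forces representations $95$ and $97$ on the first two parties. Offering $76,76,20,20$ forces $96$ and $96$. With the seats $95,76,76,57,20,20$, monotonicity therefore demands at least $97$ for one party and at least $96$ for the other. Within its quota, the former can only take $57+20+20$. This leaves at most $95$ for the latter.
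\end{example}

Quotas can be nearly frozen by giving almost all votes to a single party. The other two assumptions are the real difficulty: a method need not overrepresent the large party, and it may overrepresent small ones.

Fix $m\geq4$ and put
\[
h=m-2,\qquad x=10m,\qquad H=3000m^2,\qquad n=20mH.
\]
The votes are $(n-m-1,\,3,\,1,\dots,1)$. We call parties $2,\dots,m$ \emph{small}. Together they have $m+1=h+3$ votes. The $h$ parties $3,\dots,m$ are the \emph{unit parties}. Assume, towards a contradiction, that a WSAM satisfies WLQ-X-r and full-HM for these votes.

Suppose that $\omega(W)=nb+s$ for an integer $b\geq 0$ and some $0\leq s\leq(3m+6)H$. Then $3s<n$, so
\begin{equation}\label{eq:quota}
v_pb\ \leq\ q_p(W)\ <\ v_pb+1\qquad\text{for every small party }p.
\end{equation}
In particular, a small party $p$ is then overrepresented exactly when $r_p>v_pb$.

For a positive integer $\lambda$, we may \emph{rescale} the method by multiplying all weights by $\lambda$ before applying it. This preserves both axioms.

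\paragraph{Finding a starting house.}
We first find a house in which the small parties together fall well short of their quotas.

\begin{lemma}\label{lem:base}
After rescaling, there are $G\in\{H/3,\,2H/3,\,H\}$ and a house $B$ of total weight $n(G-1)$ of one of the following types.
\begin{enumerate}
\item[\textup{(I)}] $B$ consists of a single seat, which goes to party $1$.
\item[\textup{(II)}] All seats of $B$ have weight $H$. Some small party $z$ has $r_z(B)=v_zG$, and either $G=H$ or $z=2$. Every small party $p\neq z$ has $r_p(B)=(v_p-1)G$. Moreover, no such $p$ is overrepresented in $B+S$, for any multiset $S$ of weights at most $H$ with $\omega(S)\leq(2m+4)H$.
\end{enumerate}
\end{lemma}

\begin{proof}
If, for some $\lambda$, a sole seat of weight $\lambda n(H-1)$ goes to party $1$, then rescaling by $\lambda$ gives type (I) with $G=H$. Otherwise, rescale by $n(H-1)$. Now a sole seat of any weight goes to a small party. Let $z$ be the party that receives a sole seat of weight $X=(m+2)H$. We claim the following.

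\begin{quote}
$(*)$ Let all weights in $W$ be at most $H$, and let $\omega(W)=nb+s$ with an integer $0\leq b<H$ and $0\leq s\leq(2m+4)H$. Then no small party other than $z$ is overrepresented in $W$.
\end{quote}

Suppose that a small party $p\neq z$ is overrepresented in $W$. Since \eqref{eq:quota} applies to both $W$ and $W+\{X\}$ with the same $b$, party $p$ is also overrepresented in $W+\{X\}$. In that house $r_z\geq X$, while the quotas of the small parties sum to less than $(m+1)H$. Hence $z$ is overrepresented too, and party $1$ has a deficit greater than $X-(m+1)H=H$. At least one of $p$ and $z$ does not hold the seat of weight $X$, and so holds a seat of weight at most $H$. This violates WLQ-X-r and proves $(*)$.

In the house $\{H\}$, the seat goes to a small party, which is then overrepresented. By $(*)$, that party is $z$.

For $b\in[H]$, let $W_b$ consist of $nb/H$ seats of weight $H$, so that $q_p(W_b)=v_pb$. By WLQ-X-r, all deficits in $W_b$ are less than $H$. In $W_H$, each party $p$ therefore has at least $v_p$ of the $n$ seats, and hence exactly $v_p$.

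For $i\in[v_z]$, let $f(i)$ be the number of seats that $z$ holds in $W_{iH/v_z-1}$. By full-HM and the last two paragraphs, $f$ is a non-decreasing map from $[v_z]$ to $[v_z]$. It thus has a fixed point $i$. Put $G=iH/v_z$ and $B=W_{G-1}$. Then $r_z(B)=iH=v_zG$. If $z\neq2$, then $v_z=1$ and $G=H$.

The last assertion of (II) follows from $(*)$. In particular, a unit party other than $z$ holds no seat in $B$, as its quota is below $H$. If $z\neq2$, then party $2$ has quota $3H-3$, is not overrepresented, and has a deficit below $H$. It therefore holds exactly two seats.
\end{proof}

Fix such $G$ and $B$. The \emph{shortfall} of a small party $p$ is the integer $\sigma_p=v_pG-r_p$. Below, sums of shortfalls range over all small parties. Every house that we consider from now on satisfies \eqref{eq:quota} with $b=G-1$, which gives two facts.
\begin{enumerate}
\item[(a)] A small party $p$ is overrepresented if and only if $\sigma_p<v_p$. Its deficit is at least $\sigma_p-3$.
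\item[(b)] Party $1$ is overrepresented if $\sum\sigma_p>m+1$. Its deficit is always greater than $-\sum\sigma_p$.
\end{enumerate}

\paragraph{The additional seats.}
A \emph{pebble} is a seat of weight $x$. Let $P$ consist of $h$ pebbles. A \emph{block} with \emph{size} $s$, \emph{demand} $d$ and \emph{residue} $\rho$ is a seat of weight $sG-dx-\rho$. We use five kinds of blocks:
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $\alpha$ & $\beta$ & $\gamma$ & $\alpha'$ & $\gamma'$\\
\midrule
size & $1$ & $1$ & $1$ & $3$ & $3$\\
demand & $h$ & $1$ & $0$ & $h$ & $0$\\
residue & $3$ & $4$ & $5$ & $3$ & $5$\\
\bottomrule
\end{tabular}
\end{center}
We group them into \emph{kits}, depending on the type of $B$. Exponents denote multiplicities.
\[
\begin{array}{llll}
\text{type (I):} & K_1=\{\gamma',\alpha,\gamma^{h-1}\}, & K_2=\{\gamma',\beta^h\}, & K_3=\{\alpha',\gamma^h\};\\[2pt]
\text{type (II):} & K_1=\{\alpha,\gamma^{h-1}\}, & K_2=\{\beta^h\}.
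\end{array}
\]
The demands in every kit sum to $h$. Let $U$ be the smallest multiset that contains $K+P$ for every kit $K$ of the relevant type. Note that $U$ contains only $h$ pebbles, and that
\[
\omega(U)\leq(2h+7)G+hx\leq(2m+4)H.
\]
We only consider houses $B+S$ with $S\subseteq U$.

In type (I), call all small parties \emph{open}. In type (II), call the $h$ small parties other than $z$ open. In type (II), no open party is ever overrepresented, by Lemma~\ref{lem:base}, whereas $z$ always is, since $\sigma_z\leq0$.

An open party can hold a seat of $B$ only if that seat has weight $G$. Indeed, in type (I), party $1$ must keep the seat of $B$, which outweighs all of $U$. In type (II) with $G\neq H$, the open parties are unit parties, and a seat of weight $H$ would overrepresent them. We give a seat of $B$ of weight $G$ size $1$, demand $0$ and residue $0$.

For an open party $p$, let $y_p$ be its number of pebbles. Let $s_p$, $d_p$ and $\rho_p$ be the total size, demand and residue of its other seats. Then
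\begin{equation}\label{eq:short}
\sigma_p=(v_p-s_p)\,G+(d_p-y_p)\,x+\rho_p.
\end{equation}
The sum of $dx+\rho$ over all blocks of $U$, plus $\omega(P)$, is at most $4hx+9h+11<50m^2\leq G/20$. So the representation of any group of open parties differs from $G$ times its total size by less than $G/20$. In particular, \emph{the size $s_p$ never decreases when seats are added}.

\paragraph{Each kit is forced.}
When a single kit is added together with the pebbles, the method can do no more than choose who gets which block.

\begin{lemma}\label{lem:kit}
Let $K$ be a kit. In $B+K+P$, every open party holds exactly one block, and its shortfall equals the residue of that block. In type \textup{(I)}, party $2$ holds the block of size $3$.
\end{lemma}

\begin{proof}
In $B$, the sum of the shortfalls is $G$ times the total size of $K$. The weight of $K+P$ is this same amount minus the sum of the residues in $K$. So for every $S\subseteq K+P$, the house $B+S$ has $\sum\sigma_p\geq3h>m+1$. By (b), party $1$ is overrepresented in all these houses. Thus every party that is not open is overrepresented in them.

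In type (I), first add the block of size $3$. If party $2$ did not receive it, its holder would be overrepresented, and party $2$ would have a deficit of at least $3G-3$. This violates WLQ-X-r. So party $2$ receives the block.

Call an open party \emph{vacant} if $s_p=v_p-1$. In either type, there are now exactly $h$ vacant parties, and any other open party has $s_p=v_p$. Add the $h$ blocks of size $1$ one at a time. We show by induction that each step raises the size of one vacant party by one and changes no other size.

In one step the open parties gain less than $G$ in total, so their total size rises by at most one. Since no size decreases, it suffices to show that the size of some vacant party rises. Suppose not. Then some party is still vacant after the step. As there are no pebbles yet, its shortfall is at least $G$ and its deficit is at least $G-3$. By WLQ-X-r, no overrepresented party holds a block of size $1$. In particular, all blocks of size $1$ are held by open parties.

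\begin{itemize}
\item In type (I), the open parties held all blocks before the step, by the induction hypothesis. Party $1$ gains less than $G$, so it cannot have acquired the block of size $3$. Hence the open parties still hold all blocks, and one of them now has size $v_p+1\in\{2,4\}$. That party is overrepresented. Its size is not a multiple of $3$, so it holds a block of size $1$, a contradiction.
\item In type (II), no open party is overrepresented, so $s_p\leq v_p$ for all of them. Hence no size has changed. But the open parties now hold all the blocks added so far, so the sum of $d_px+\rho_p$ over these parties has strictly increased. By \eqref{eq:short}, one of them has lost representation, contradicting full-HM.
\end{itemize}

Thus every open party has $s_p=v_p$ in $B+K$. The same holds in $B+K+P$, because $\omega(P)<G/20$. In type (I), the unit parties must therefore hold one block of size $1$ each, and party $2$ holds the block of size $3$. In type (II), an open party without a block would have $\sigma_p\leq0$ and be overrepresented. So each of the $h$ open parties holds exactly one of the $h$ blocks.

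In both types we now have $\sigma_p=(d_p-y_p)x+\rho_p$ with $\rho_p\in\{3,4,5\}$, and the $d_p$ sum to $h$. Suppose that $y_p<d_p$ for some open party $p$. By (a), its deficit is at least $x$. Since there are $h$ pebbles, one of them is held either by a party that is not open or by an open party $p'$ with $y_{p'}>d_{p'}$. In both cases the holder is overrepresented, which violates WLQ-X-r. Hence $y_p\geq d_p$ for all open parties. Counting pebbles gives $y_p=d_p$, and so $\sigma_p=\rho_p$.
\end{proof}

\paragraph{Merging the kits.}
It remains to show that $h$ pebbles cannot honour all of these commitments at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the house $B+U$. Let $C$ be the set of unit parties in type (I), and the set of open parties in type (II). In both cases $|C|=h\geq2$. Lemma~\ref{lem:kit} and full-HM give the following bounds:
\begin{itemize}
\item some $p\in C$ has $\sigma_p\leq3$, by $K_1$;
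\item every $p\in C$ has $\sigma_p\leq4$, by $K_2$;
\item in type (I), $\sigma_2\leq3$, by $K_3$.
\end{itemize}

Let $p$ be an open party that is not overrepresented. Then $1\leq\sigma_p\leq4$, so \eqref{eq:short} forces $s_p=v_p$. Hence $p$ holds at most three blocks, and $0\leq\rho_p\leq15<x$. Reducing \eqref{eq:short} modulo $x$ gives $\rho_p=\sigma_p$, and therefore $y_p=d_p$. Every block has residue at least $3$, so $p$ holds exactly one block, of residue $\sigma_p\in\{3,4\}$. Reading off the demands of these blocks, we obtain:
\begin{quote}
$(**)$ An open party that is not overrepresented holds at least one pebble. If its shortfall is at most $3$, then it holds all $h$ pebbles.
\end{quote}
As $|C|\geq2$, some party in $C$ must be overrepresented. In type (II), this contradicts Lemma~\ref{lem:base}.

So assume type (I). We have just seen that some unit party is overrepresented. If party $2$ is not, then by $(**)$ it holds all the pebbles, and all $h\geq2$ unit parties are overrepresented. Either way, there are two distinct overrepresented small parties $p$ and $p'$. The other $m-3$ small parties have shortfall at most $4$. By (b), the deficit $\Delta$ of party $1$ satisfies
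\begin{equation}\label{eq:delta}
\Delta>-\sigma_p-\sigma_{p'}-4(m-3).
\end{equation}
Since $\sigma_p\leq4$, we have $s_p\geq v_p$. This leaves two cases for $p$, and likewise for $p'$.
\begin{itemize}
\item If $s_p=v_p$, then $3\leq\rho_p\leq15$, whereas $\sigma_p<3$. So $y_p>d_p$. Thus $p$ holds a pebble, and $\sigma_p\leq15-x$.
\item If $s_p>v_p$, then $\sigma_p<-(s_p-v_p)G+G/20$, which is again at most $15-x$.
\end{itemize}

We now apply \eqref{eq:delta} three times. First, $\Delta>2x-30-4(m-3)\geq x$. By WLQ-X-r, neither $p$ nor $p'$ holds a pebble, so both are in the second case. This gives $\Delta>2G-G/10-4m>G$, so neither holds a block of size $1$. Their sizes are therefore multiples of $3$, and exceed their vote counts by at least $2$. This gives $\Delta>4G-G/10-4m>3G$. But $p$ is overrepresented and holds a block of weight less than $3G$, which violates WLQ-X-r.
\end{proof}

\section{Upper Quota}\label{sec:upper}

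The proof of Theorem~\ref{thm:main} rests on exact comparisons, so one might hope that a little slack restores compatibility. For methods that also stay near upper quota, even a large amount of slack does not help. We relax both sides.

\begin{definition}[WLQ-X$_c$-r]
Let $c\geq1$ be an integer. An assignment satisfies WLQ-X$_c$-r if any $c$ distinct seats held by overrepresented parties together weigh strictly more than the deficit of every party.
\end{definition}

\begin{definition}[UQ$_e$]
Let $e\geq0$ be an integer. A WSAM satisfies UQ$_e$ if $r_p\leq\lceil q_p\rceil+e$ for every party $p$ whenever all seats have weight $1$.
\end{definition}

WLQ-X$_1$-r is WLQ-X-r. The axiom UQ$_0$ is standard upper quota, which WUQ-X implies. Note that UQ$_e$ says nothing about houses with unequal weights.

The key observation is that one very heavy seat creates a large deficit, whoever receives it. The overrepresented parties must then give up their light seats.

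\begin{example}\label{ex:seven}
Take the votes $(20,20,1,1,1,1,1)$ and $18$ seats of weight $1$. The two large parties have quota $8$, and the others have quota $2/5$. Under upper quota, at least two of the one-vote parties get a seat. Now add a seat of weight $26$. A large party that does not receive it has representation at most $18$ and a quota above $19$. The quotas of the one-vote parties are still below $1$, so WLQ-X-r prevents them from holding any seat of weight $1$. At most one of them holds the new seat. Hence some party has lost everything.
\end{example}

The following lemma is the general form of this example.

\begin{lemma}\label{lem:heavy}
Let $Q\geq1$ be an integer and let $m\geq2Q+3$. Suppose that a WSAM for $m$ parties satisfies WLQ-X$_c$-r and UQ$_e$. Then there are votes, a set $T$ of parties, a house $W$ with all weights $1$, and a weight $X$ such that:
\begin{enumerate}
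\item[\textup{(i)}] in $W$, the parties in $T$ hold at least $Q-2e$ seats in total, and at most $e+1$ each;
\item[\textup{(ii)}] in $W+\{X\}$, they hold at most $c-1$ of the seats of $W$ in total.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=m-2\geq2Q+1$ and $M=Q+c+1$. Let $T$ consist of $t$ parties with one vote each, and give the two remaining parties $tM$ votes each. Thus $n=t(2M+1)$. Let $W$ consist of $k=Q(2M+1)$ seats of weight $1$. The two large parties have quota $QM$, and each party in $T$ has quota $Q/t<1$. So UQ$_e$ gives (i).

Let $X=n-k-1$. In $W+\{X\}$, each party in $T$ has quota $1-1/n$, and so is overrepresented if it holds any seat. At least one large party does not hold the new seat. Its deficit is greater than
\[
tM-1-k\ \geq\ (2Q+1)M-1-Q(2M+1)\ =\ c.
\]
Now WLQ-X$_c$-r gives (ii).
\end{proof}

\begin{theorem}\label{thm:robust}
If $m\geq2c+6e+5$, then no WSAM for $m$ parties satisfies WLQ-X$_c$-r, UQ$_e$ and full-HM.
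\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:heavy} with $Q=c+3e+1$. Consider the parties of $T$ that do not receive the new seat. Their total representation is at least $Q-2e-(e+1)=c$ in $W$, but at most $c-1$ in $W+\{X\}$.
\end{proof}

Can we instead keep `up to any' for upper quota, and settle for `up to one' for lower quota? We rule this out for methods that give a sole seat to a party with an absolute majority of the votes, whenever there is one. Both the Greedy method and the quota method have this property.

\begin{proposition}\label{prop:six}
No WSAM for six parties satisfies WUQ-X, WLQ-1 and full-HM while always giving a sole seat to the majority party, if there is one.
\end{proposition}

\begin{proof}
Take the votes $(95,1,1,1,1,1)$. Party $1$ receives a sole seat of weight $190$. By full-HM, it holds this seat in all the houses below.

In both $\{190,5,5\}$ and $\{190,2,2,2,2,2\}$, the quotas are $(190,2,2,2,2,2)$. By WUQ-X, party $1$ holds no further seat, and every other party holds at most one. So two one-vote parties get $5$ in the first house, and all five get $2$ in the second.

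In $\{190,5,5,2,2,2,2,2\}$, the one-vote parties therefore get at least $16$ in total. Party $1$ gets at most $194$, while its quota is $199.5$. No seat it lacks weighs more than $5$, so WLQ-1 fails.
\end{proof}

\section{House Monotonicity}\label{sec:hm}

Another way out would be to tolerate losses, as long as they are not too drastic. The following axiom is implied by any guarantee that each party keeps a positive fraction of its representation.

\begin{definition}[Presence monotonicity]
A WSAM is presence monotone if, with the votes held fixed, $r_p(W)>0$ implies $r_p(W+\{w\})>0$ for all $W$, $w$ and $p$.
\end{definition}

Example~\ref{ex:seven} shows that, with seven parties, even this is incompatible with the two quota guarantees of the Greedy method. Again, the result is robust.

\begin{theorem}\label{thm:presence}
If $m\geq2c(e+1)+4e+5$, then no presence monotone WSAM for $m$ parties satisfies WLQ-X$_c$-r and UQ$_e$. For WLQ-X-r, the condition reads $m\geq6e+7$.
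\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:heavy} with $Q=c(e+1)+2e+1$. By (i), at least $c+1$ parties of $T$ hold a seat in $W$. By (ii), at most $c$ of them hold a seat in $W+\{X\}$.
\end{proof}

In contrast to Theorem~\ref{thm:main}, some form of upper quota is needed here.

\begin{proposition}\label{prop:presence}
For every $m\geq2$, some presence monotone WSAM for $m$ parties satisfies WLQ-X-r and UQ$_{m-2}$.
\end{proposition}

Together, the last two results determine the cost of presence monotonicity up to a constant factor.

\begin{corollary}\label{cor:tight}
For $m\geq2$, let $e(m)$ be the least $e$ such that some presence monotone WSAM for $m$ parties satisfies WLQ-X-r and UQ$_e$. Then
\[
\lfloor(m-1)/6\rfloor\ \leq\ e(m)\ \leq\ m-2.
\]
\end{corollary}

\begin{table}[t]
\centering\small
\caption{Combinations of axioms for $m$ parties. The entry marked $\dagger$ concerns methods that give a sole seat to the majority party.}\label{tab:summary}
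\medskip
\begin{tabular}{lllll}
\toprule
Lower quota & Upper quota & Monotonicity & Status & Source\\
\midrule
WLQ-X-r & WUQ-X & full-HM & possible for $m=2$ & Prop.~\ref{prop:two}\\
WLQ-X-r & none & full-HM & impossible for $m\geq4$ & Thm.~\ref{thm:main}\\
WLQ-X$_c$-r & UQ$_e$ & full-HM & impossible for $m\geq2c+6e+5$ & Thm.~\ref{thm:robust}\\
WLQ-1 & WUQ-X & full-HM & impossible$^\dagger$ for $m=6$ & Prop.~\ref{prop:six}\\
\midrule
WLQ-X-r & UQ$_e$ & presence & impossible for $m\geq6e+7$ & Thm.~\ref{thm:presence}\\
WLQ-X-r & UQ$_{m-2}$ & presence & possible for $m\geq2$ & Prop.~\ref{prop:presence}\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}

From four parties onwards, the failure of full-HM observed in \cite{CEHHM} for weighted D'Hondt is shared by every method with the same lower-quota guarantee. From seven parties onwards, every method with both guarantees of the Greedy method can strip a party of all its seats when one seat is added. Neither effect is forced when all seats are alike.

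Three questions remain open. The first is whether WLQ-X-r and full-HM are compatible for three parties. The second is whether WUQ-X alone is compatible with full-HM for three or more parties. The third is whether Theorem~\ref{thm:robust} needs its upper-quota assumption, that is, whether WLQ-X$_c$-r and full-HM are compatible for some constant $c\geq2$ and all $m$.

\appendix
\section{Appendix: Omitted Proofs}

\subsection{Material for Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Define
\[
u(W)=\min\{\omega(S): S\subseteq W,\ \omega(S)\geq q_1(W)\},\qquad f(W)=\max_{W'\subseteq W}u(W').
\]
Choose $W'$ attaining the maximum, and $S\subseteq W'$ attaining $u(W')$. Give $S$ to party $1$ and all other seats to party $2$.

We have $r_1=f(W)\geq q_1(W)$, so party $2$ is not overrepresented. By the minimality of $S$, every $w\in S$ satisfies $r_1-w<q_1(W')\leq q_1(W)$. This is WUQ-X. The deficit of party $2$ equals $r_1-q_1(W)$, so WLQ-X-r follows as well.

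Adding a seat of weight $w$ raises $q_1$ by at most $w$. Hence $u(V+\{w\})\leq u(V)+w$ for every multiset $V$, and so
\[
f(W)\leq f(W+\{w\})\leq f(W)+w.
\]
These two inequalities say that neither party loses representation.
\end{proof}

\subsection{Material for Section~\ref{sec:hm}}

\begin{proof}[Proof of Proposition~\ref{prop:presence}]
Fix an order of the parties with $v_1\geq\dots\geq v_m$. Give one heaviest seat, of weight $w_1$, to party $1$, and let $W^-$ be the remaining seats. Let $j\in[m]$ be largest such that parties $2,\dots,j$ can be given distinct seats of $W^-$ without exceeding their quotas. Give them such seats. As long as some unassigned seat can be added to one of these parties without exceeding its quota, add it. Finally, give all leftover seats to party $1$.

Only party $1$ can be overrepresented. If it is not, then WLQ-X-r holds trivially, so assume that it is. A leftover seat weighs more than the deficit of each of the parties $2,\dots,j$, by construction. If $j<m$, then by the maximality of $j$ it also weighs more than $q_{j+1}$, and hence more than the deficit of any party $p>j$. If there is a leftover seat, then the heaviest seat satisfies the same inequalities. If there is none, then the deficits of parties $2,\dots,m$ are non-negative and sum to $w_1-q_1<w_1$. Thus WLQ-X-r holds.

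When all weights are $1$, WLQ-X-r makes every deficit smaller than $1$. Hence $r_p<q_p+m-1$ for all $p$, which gives UQ$_{m-2}$.

The parties holding a seat are exactly $1,\dots,j$. Adding a seat enlarges the multiset $W^-$ and raises all quotas, so $j$ cannot decrease. The method is therefore presence monotone.
\end{proof}

\end{document}
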